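# On-line Forecasting under Fading Memory: A Dichotomy, Algorithms, and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the conditional mean of the next observation can be learned from a single trajectory with an error that tends to zero almost surely, with no averaging over time and no skipped forecasts. We consider nonlinear processes of infinite order, driven by independent noise, in which the influence of the past is bounded by a nonincreasing summable sequence. First, we determine exactly which noise distributions allow such forecasting. The criterion does not depend on the rate at which the memory fades: the amounts by which the noise breaks its own records must tend to zero. When it holds, a local averaging algorithm succeeds without knowing the noise distribution or the dynamics. When it fails, every forecaster fails with probability one on some first-order contractive autoregression. For log-concave noise, forecasting is possible if and only if the tails decay faster than $e^{-Cx\log x}$ for every $C$. Gaussian noise is therefore admissible and Laplace noise is not. Finally, under a logarithmic strengthening of the criterion, which costs nothing for log-concave noise, we construct one forecaster that needs no prior knowledge at all.

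## 1 Introduction

In on-line forecasting, a learner observes $Y_1,\dots,Y_n$ from an unknown stationary process and issues a forecast $g_n$ of the next value. The best forecast under squared loss is $m_n=\mathsf E[Y_{n+1}\mid Y_1,\dots,Y_n]$. The forecaster is *strongly consistent* if

$$g_n-m_n\to0\quad\text{almost surely.}\tag{1}$$

The question of when (1) can be achieved goes back to Cover (1975). It is much more demanding than consistency in time average, because it covers the rare times at which the process is in an unfamiliar state.

Consider forecasting the level of a river. A forecaster with vanishing average error may still be wrong during every record flood. If the level is unbounded, records never stop occurring, and each one forces the forecaster to extrapolate. With long memory, it must also cope with unusual combinations of past values, spread over windows of unbounded length.

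Stationarity and ergodicity do not suffice for (1), even for binary processes (Bailey, 1976; Ryabko, 1988) or real-valued Markov chains (Györfi et al., 1998). The positive results known to us rely on compactness, as for finite alphabets (Morvai and Weiss, 2005a), or on linear Gaussian structure (Schäfer, 2002; Györfi and Sancetta, 2014). This leaves out the standard nonlinear model, an autoregression with unbounded noise. To our knowledge, the question was unresolved even for $Y_{t+1}=F(Y_t)+Z_{t+1}$ with an unknown contraction $F$ and Gaussian noise.

In this paper, we settle it for autoregressions of infinite order with fading memory, and for every centered noise distribution.

**Contributions.**

**(1)** We give a necessary and sufficient condition on the noise for strongly consistent forecasting (Theorem 2). No density or tail regularity is assumed, and the condition is the same for every summable memory profile.

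**(2)** We prove that, under this condition, every sufficiently late history has many close precedents, although histories range over a noncompact infinite-dimensional space (Proposition 6).

**(3)** We construct a single forecaster for all memory profiles, all dynamics, and all noise distributions satisfying a slightly stronger condition (Theorem 3).

**(4)** For log-concave noise, we locate the threshold at tails of order $e^{-x\log x}$. Here the single forecaster succeeds whenever forecasting is possible (Corollary 4).

## 2 Preliminaries and Notation

A forecaster is a sequence of measurable maps $g_n:\mathbb R^n\to\mathbb R$, and we write $g_n$ for $g_n(Y_1,\dots,Y_n)$.

A *history* is a real sequence $x=(x_1,x_2,\dots)$, with the most recent value first. Its shift is $Sx=(x_2,x_3,\dots)$, and its truncation is $x^{[K]}=(x_1,\dots,x_K,0,\dots)$. A *gauge* is a positive nondecreasing sequence $\theta=(\theta_K)_{K\ge1}$, with limit $\theta_\infty\le\infty$. Define

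$$a_K(x)=\frac1K\sum_{k=1}^K|x_k|,\qquad \|x\|=\sup_K a_K(x),\qquad \|x\|_\theta=\sup_K\frac{a_K(x)}{\theta_K}.$$

Let $\mathbb X=\{x:\|x\|<\infty\}$, with the product $\sigma$-field. For positive integers $\ell$ and $C$, the *step gauge* $\theta^{\ell,C}$ equals $1/\ell$ for $K\le\ell$ and $C$ for $K>\ell$.

A *profile* is a nonnegative, nonincreasing sequence $M$ with $|M|:=\sum_kM_k<\infty$. A function $F:\mathbb X\to\mathbb R$ *has profile* $M$ if

$$|F(x)-F(x')|\le\sum_kM_k|x_k-x'_k|\quad\text{for all }x,x'\in\mathbb X.$$

Summation by parts gives

$$\sum_kM_k|x_k|\le\beta_M(\theta)\|x\|_\theta,\qquad\text{where }\ \beta_M(\theta)=\sum_KK(M_K-M_{K+1})\theta_K.\tag{2}$$

The weights $K(M_K-M_{K+1})$ are nonnegative and sum to $|M|$. Hence there is a gauge with $\theta_\infty=\infty$ and $\beta_M(\theta)\le1$. By dominated convergence, we also have

$$\lim_{\ell\to\infty}\beta_M(\theta^{\ell,C})=0\quad\text{for every }C.\tag{3}$$

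We combine forecasts by intersecting intervals, as in Goldenshluger and Nemirovski (1997). Let $J_{n,1},J_{n,2},\dots$ be nonempty closed intervals computed from $Y_1,\dots,Y_n$, where $\mathbb R$ is allowed. The *intersection rule* takes the largest $i\le n$ for which $J_{n,1}\cap\dots\cap J_{n,i}$ is nonempty, and outputs the point of this set closest to zero.

**Lemma 1.** *Suppose that, almost surely, for each $i$ we have $m_n\in J_{n,i}$ for all large $n$, and that $\inf_i\limsup_n\operatorname{length}(J_{n,i})=0$. Then the intersection rule is strongly consistent.*

**Proof.** Fix $i$. For large $n$, the first $i$ intervals all contain $m_n$. The output and $m_n$ then both lie in $J_{n,i}$. ∎

## 3 Processes with Fading Memory

Let $(Z_t)_{t\in\mathbb Z}$ be independent with a common distribution $\nu$ of mean zero, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. For a process $(Y_t)_{t\in\mathbb Z}$, write

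$$W_t=(Z_t,Z_{t-1},\dots),\qquad X_t=(Y_t,Y_{t-1},\dots),\qquad \bar X_t=(Y_t,\dots,Y_1,0,\dots).$$

Only $\bar X_t$ is observed. We denote by $\mathcal P(\nu,M)$ the class of processes satisfying the following assumptions.

**(A1)** The influence of past observations fades: $\mathsf E[Y_{t+1}\mid\mathcal F_t]=F(X_t)$ for a function $F$ with profile $M$.

**(A2)** The process is stable: $Y_t=\Psi(W_t)$ for a function $\Psi$ with some profile $b$.

Such a process is stationary, ergodic and integrable. The forecaster is never given $F$, $\Psi$ or $b$.

Our conditions on the noise concern its tails $G_\pm(x)=\mathsf P(\pm Z_0\ge x)$. For $\delta>0$ and $j\ge0$, let

$$q^\pm_j(\delta)=\frac{G_\pm((j+1)\delta)}{G_\pm(j\delta)},\qquad\text{with }0/0=0.$$

**(B1)** $\sum_jq_j^\pm(\delta)<\infty$ for both signs and every $\delta>0$.

**(B2)** $\sum_jq_j^\pm(\delta)\log^2(e+j)<\infty$ for both signs and every $\delta>0$.

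The number $q_j^+(\delta)$ is the probability that the first noise value to reach $j\delta$ also reaches $(j+1)\delta$. Condition (B1) is a series form of the classical test for almost sure stability of sample extremes (Barndorff-Nielsen, 1963; Resnick and Tomkins, 1973).

We will use the following elementary fact. If nonnegative numbers have sum at most $A$, then the sum of their products over all sets of $r$ distinct indices is at most $A^r/r!$. In particular, (B1) implies

$$G_\pm(j\delta)\le A_\delta^j/j!\quad\text{for all }j,\tag{4}$$

for some $A_\delta<\infty$. Thus $\nu$ has all exponential moments.

### 3.1 Example

Let $F$ have a profile $M$ with $|M|<1$. Then the nonlinear autoregression

$$Y_{t+1}=F(Y_t,Y_{t-1},\dots)+Z_{t+1}\tag{5}$$

has a stationary solution in $\mathcal P(\nu,M)$. This is verified in Appendix B. Contraction is only a sufficient condition: every causal and invertible ARMA process satisfies (A1) and (A2) with geometric profiles.

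Bounded noise satisfies (B2), since $q_j^\pm$ is eventually zero. Gaussian noise satisfies it too, since $q_j^\pm$ decays geometrically. Laplace, logistic and Student noise violate (B1). So does every unbounded lattice distribution, however light its tails, because for small $\delta$ infinitely many of the ratios equal one.

## 4 Guarantees for Strongly Consistent Forecasting

**Theorem 2.** *Let $M$ be a profile with $M_1>0$.*

1. *There is a forecaster, depending only on $M$, that is strongly consistent on $\mathcal P(\nu,M)$ for every $\nu$ satisfying (B1).*
2. *If $\nu$ violates (B1), there is $\alpha>0$ with the following property. For every forecaster, some first-order autoregression in $\mathcal P(\nu,M)$ has $\limsup_n|g_n-m_n|\ge\alpha$ almost surely.*

Thus $\mathcal P(\nu,M)$ admits a strongly consistent forecaster if and only if (B1) holds. As far as consistency is concerned, infinite fading memory is no harder than a single lag. Under (B2), knowledge of the profile can also be dropped.

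**Theorem 3.** *There is a single forecaster that is strongly consistent on $\mathcal P(\nu,M)$ for every profile $M$ and every $\nu$ satisfying (B2).*

**Corollary 4.** *Let $\nu$ have a log-concave density, and let $M_1>0$. Then $\mathcal P(\nu,M)$ admits a strongly consistent forecaster if and only if*

$$\lim_{x\to\infty}\frac{-\log\mathsf P(|Z_0|\ge x)}{x\log x}=\infty.\tag{6}$$

*In that case, the forecaster of Theorem 3 is one.*

We prove Theorem 2(2) and the corollary here. Theorem 2(1) is proved in Section 5, and Theorem 3 in Section 6.

**Proof of Theorem 2(2).** By reflection, assume that $\sum_jq_j^+(\delta)=\infty$ for some $\delta>0$. Then $\nu$ is unbounded above.

Let $n_j$ be the first $t\ge1$ with $Z_t\ge j\delta$, and let $A_j=\{n_j=n_{j+1}\}=\{Z_{n_j}\ge(j+1)\delta\}$. The value $Z_{n_j}$ has distribution $\nu$ conditioned on $[j\delta,\infty)$. It is independent of $(n_j,Z_1,\dots,Z_{n_j-1})$, and this vector determines $A_0,\dots,A_{j-1}$. So the events $A_j$ are independent, with probabilities $q_j^+(\delta)$. Almost surely, infinitely many occur.

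Put $\eta=\delta/5$ and $\alpha=\eta\min(M_1,1/2)/2$. Draw independent uniform signs $\xi_2,\xi_3,\dots$, independently of the noise. Let $F$ be the piecewise linear function on the grid $\eta\mathbb Z$ with

$$F(i\eta)=0\quad(i\le1),\qquad F(i\eta)=\alpha\xi_i\quad(i\ge2).$$

Its Lipschitz constant is at most $\min(M_1,1/2)$. Hence $Y_{t+1}=F(Y_t)+Z_{t+1}$ has a solution in $\mathcal P(\nu,M)$, with $m_n=F(Y_n)$ and $|Y_t-Z_t|\le\eta$.

Let $\tau$ be the last time $t\le0$ with $Z_t\le0$. It exists almost surely because $\nu$ is centered. We have $Y_\tau\le\eta$, so $Y_{\tau+1}=Z_{\tau+1}$ whatever the signs are.

Now fix a realization of the noise for which $\tau$ exists and infinitely many $A_j$ occur. Take $j$ large with $A_j$ occurring, and put $n=n_j$. Then $Z_t<j\delta$, and so $Y_t<(5j+1)\eta$, for all $\tau<t<n$. Therefore $Y_1,\dots,Y_n$ and $g_n$ are determined by $(\xi_i)_{i\le5j+1}$.

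On the other hand, $Y_n\ge(5j+4)\eta$, so $F(Y_n)$ interpolates between two signs of larger index. Given $(\xi_i)_{i\le5j+1}$, it takes each of the values $\alpha$ and $-\alpha$ with probability at least $1/4$. The event $|g_n-m_n|\ge\alpha$ thus has conditional probability at least $1/4$.

Each such event depends on finitely many signs. Choose a sufficiently sparse sequence of these $j$, so that the earlier events are determined by $(\xi_i)_{i\le5j+1}$. By the conditional Borel–Cantelli lemma, infinitely many of the events occur almost surely. Fubini's theorem gives a deterministic sign sequence for which this holds for almost every realization of the noise. ∎

**Proof of Corollary 4.** If a strongly consistent forecaster exists, then (B1) holds. By (4), the lower limit in (6) is at least $1/\delta$ for every $\delta>0$.

Conversely, assume (6) and fix a sign. If $G=G_\pm$ eventually vanishes, its series in (B2) is a finite sum. Otherwise $V=-\log G$ is finite and convex, because the tail of a log-concave density is log-concave. For large $j$,

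$$-\log q_j(\delta)=V((j+1)\delta)-V(j\delta)\ge\frac{V(j\delta)-V(0)}j\ge2\log j.$$

This gives (B2), and Theorem 3 applies. ∎

## 5 A Local Averaging Algorithm

Fix a gauge $\theta$. For a finitely supported history $x$, let $\kappa$ be the least $K\ge0$ with $\|x-x^{[K]}\|_\theta\le1$. The *center* $c(x)$ is the string obtained by rounding $x_1,\dots,x_\kappa$ down to multiples of $\theta_1$. We pad it with zeros when viewing it as a history. Then $\|x-c(x)\|_\theta\le2$.

A string $c=\theta_1(i_1,\dots,i_\kappa)$ with integer $i_k$ is assigned the *code length*

$$\lambda(c)=\sum_{k\le\kappa}\bigl(2+2\log(1+|i_k|)\bigr).$$

Since $\sum_{i\in\mathbb Z}e^{-2}(1+|i|)^{-2}<1/2$, we have

$$\sum_ce^{-\lambda(c)}\le2.\tag{7}$$

> **Algorithm 1: Local averaging with gauge $\theta$, at time $n$**
>
> 1. Compute $c_n=c(\bar X_n)$.
> 2. List the *neighbors* $t_1<\dots<t_{N_n}$, which are the times $1\le t<n$ with $\|\bar X_t-c_n\|_\theta\le3$.
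> 3. Put $l_n=\lfloor N_n/2\rfloor$. Output $g_n^\theta=l_n^{-1}\sum_{i\le l_n}Y_{t_i+1}$, or $0$ if $l_n=0$.

Only the earlier half of the neighbors is used. This separates the noise being averaged from the noise that made the current history unusual.

### 5.1 Analysis

Throughout, assume (A1), (A2) and (B1). Write $\zeta_{t+1}=Y_{t+1}-F(X_t)$, and let $\bar\zeta_n$ be the average of $\zeta_{t_i+1}$ over $i\le l_n$. Define

$$e_t=\sum_{k\ge1}M_{t+k}|Y_{1-k}|,\qquad \bar y=\mathsf E|Y_0|+1,\qquad U=\sup_{i\ge0}\sum_{k=1}^i(|Y_{1-k}|-\bar y).$$

By the ergodic theorem, $U<\infty$ almost surely. The following routine estimates are proved in Appendix A.

**Lemma 5.**

1. *$|F(X_t)-F(\bar X_t)|\le e_t$. Almost surely, $e_0<\infty$, $e_t\downarrow0$, and $m_n-F(\bar X_n)\to0$.*
2. *$\|X_t-\bar X_t\|_\theta\le(\bar y+U/t)/\theta_t$ for every gauge $\theta$ and every $t\ge1$.*
3. *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $B$ is a measurable set and $t_1<t_2<\cdots$ are the times $t\ge1$ with $\bar X_t\in B$, then for all $l$,*
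$$\mathsf P\Bigl(t_l<\infty,\ \Bigl|\sum_{i\le l}\zeta_{t_i+1}\Bigr|>\varepsilon l\Bigr)\le2e^{-\gamma l}.$$

The main step is the following recurrence result, whose proof occupies the rest of this section.

**Proposition 6.** *There is a constant $C_0$, depending on the process, such that for every gauge with $\theta_\infty>C_0$, almost surely,*

$$N_n\to\infty\qquad\text{and}\qquad\bar\zeta_n\to0.$$

*Under (B2), in addition, $N_n\ge\lambda(c_n)^2$ for all large $n$.*

**Proof of Theorem 2(1).** Every neighbor $t$ satisfies $\|\bar X_t-\bar X_n\|_\theta\le5$. By (2) and Lemma 5(1), whenever $l_n\ge1$,

$$|g_n^\theta-F(\bar X_n)|\le5\beta_M(\theta)+\frac1{l_n}\sum_{t=1}^{l_n}e_t+|\bar\zeta_n|.$$

If $\theta_\infty=\infty$, Proposition 6 therefore gives $\limsup_n|g_n^\theta-m_n|\le5\beta_M(\theta)$ almost surely.

Choose $\theta$ with $\theta_\infty=\infty$ and $\beta_M(\theta)\le1$. Apply Lemma 1 to the intervals $J_{n,i}$ with midpoint $g_n^{\theta/i}$ and radius $6/i$. Only $M$ was used to construct them. ∎

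To prove Proposition 6, we find precedents among noise histories and transfer them to the observations. Let $H(w)=(\Psi(w),\Psi(Sw),\dots)$, so that $X_t=H(W_t)$. The next lemma is also proved in Appendix A.

**Lemma 7.** *We have $\|H(w)-H(w')\|\le2|b|\,\|w-w'\|$. If $C$ is a positive integer and $\theta_\infty>6|b|C$, then for all sufficiently large $L$,*

$$\|w-w'\|_{\theta^{L,C}}\le1\quad\Longrightarrow\quad\|H(w)-H(w')\|_\theta\le\tfrac13.$$

For unbounded noise, finitely many small sets cannot cover the noise histories. We use a countable cover instead, in which each set lies inside a larger set that is still small. The larger sets are so much more probable that the ratios of the probabilities are summable. We write $\nu(Q)$ for the product measure of a box $Q$.

**Lemma 8.** *Assume (B1) and put $h\equiv1$, or assume (B2) and put $h(j)=\log^2(e+j)$. There is an integer $D\ge\max(1,4\mathsf E|Z_0|)$ for which the following holds. Let*

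$$T=\Bigl\{w:\sum_{k\le i}\lfloor|w_k|\rfloor\le Di\ \text{ for all }i\Bigr\}.$$

*For every $L\ge1$ there is a countable family of patterns $u$. Each has a length $K_u\ge L$, a height $j_u\ge0$, and boxes $Q_u\subset R_u\subset[-j_u-1,j_u+1]^{K_u}$ of positive measure. The sets of histories $\mathcal Q_u=Q_u\times T$ and $\mathcal R_u=R_u\times T$ satisfy:*

1. *$W_0\in\bigcup_u\mathcal Q_u$ almost surely;*
2. *each $\mathcal R_u$ has diameter at most $1$ in the gauge $\theta^{L,2D+2}$;*
3. *$\displaystyle\sum_uK_u^5\,h(j_u)\,\frac{\nu(Q_u)}{\nu(R_u)}<\infty$.*

**Proof.** *One coordinate.* For a mesh $\delta$, a sign, and integers $0\le r\le j$, consider an interval and its extension towards the origin:

$$I=\pm[j\delta,(j+1)\delta),\qquad I^{r}=\pm[(j-r-1)_+\delta,(j+1)\delta).$$

Suppose $\nu(I)>0$. The ratio $\nu(I)/\nu(I^r)$ is at most one, so adding $G_\pm((j+1)\delta)$ to its numerator and denominator does not decrease it. Hence

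$$h(j)\frac{\nu(I)}{\nu(I^r)}\le h(j)\frac{G_\pm(j\delta)}{G_\pm((j-r-1)_+\delta)}\le\prod_{i=(j-r-1)_+}^{j-1}h(i+1)q_i^\pm(\delta).$$

Here we used $h\ge1$ and $h(0)=1$. The product has $r$ factors if $j=r$, and $r+1$ factors if $j>r$.

Let $s_r(\delta)$ be the sum of the left side over both signs and all $j\ge r$ with $\nu(I)>0$. By assumption, both sums $\sum_ih(i+1)q_i^\pm(\delta)$ are bounded by some $A<\infty$. The fact preceding (4) gives

$$s_r(\delta)\le2\Bigl(\frac{A^r}{r!}+\frac{A^{r+1}}{(r+1)!}\Bigr).$$

We can therefore choose an integer $D\ge\max(1,4\mathsf E|Z_0|)$ with

$$\sum_{r\ge0}2^rs_r(1)\le2^{D-1}.\tag{8}$$

This choice does not depend on $L$.

*Patterns.* Use mesh $1/(2L)$ in the coordinates $k\le L$, and mesh $1$ in the others. A pattern consists of a length $K\ge L$ and, for each $k\le K$, an interval $I_k$ as above, of positive measure and index $j_k$, together with an integer $0\le r_k\le j_k$. We require that $r_k=0$ for $k\le L$, and that

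$$\sum_{k\le i}r_k\le D(i-L)\quad\text{for }L\le i\le K,\quad\text{with equality at }i=K.\tag{9}$$

Set $K_u=K$, $j_u=\max_kj_k$, $Q_u=\prod_kI_k$ and $R_u=\prod_kI_k^{r_k}$.

*Property 1.* Almost surely, every coordinate of $w=W_0$ lies in an interval of positive measure, say of index $j_k$. By the strong law of large numbers, $\sum_{L<k\le K}(j_k-D)\to-\infty$ as $K\to\infty$. Let $K\ge L$ maximize this sum.

Comparison with larger values of $K$ shows that $S^Kw\in T$. Comparison with smaller values shows that $\sum_{i<k\le K}j_k\ge D(K-i)$ for $L\le i\le K$.

Choose $r_K,r_{K-1},\dots,r_{L+1}$ in this order, each as large as possible subject to $r_k\le j_k$ and a total of at most $D(K-L)$. Then

$$\sum_{i<k\le K}r_k=\min\Bigl\{\sum_{i<k\le K}j_k,\ D(K-L)\Bigr\}\ge D(K-i).$$

Taking $i=L$ shows that the total is exactly $D(K-L)$, and subtraction gives (9). So $w\in\mathcal Q_u$ for this pattern.

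*Property 2.* Two elements of $\mathcal R_u$ differ by at most $1/L$ in each coordinate $k\le L$, and by at most $r_k+2$ for $L<k\le K$. Also, $\|v\|\le D+1$ for $v\in T$. By (9), the sum of their first $i$ absolute differences is at most

$$(D+2)\min(i,K)+2(D+1)(i-K)_+\le(2D+2)i.$$

*Property 3.* We have $h(j_u)\le\prod_kh(j_k)$, and a pattern of length $L+m$ has $\sum_kr_k=Dm$. By (8),

$$\sum_{u:K_u=L+m}h(j_u)\frac{\nu(Q_u)}{\nu(R_u)}\le s_0\bigl(\tfrac1{2L}\bigr)^L\,2^{-Dm}\Bigl(\sum_r2^rs_r(1)\Bigr)^m\le s_0\bigl(\tfrac1{2L}\bigr)^L\,2^{-m}.$$

Multiply by $(L+m)^5$ and sum over $m\ge0$. ∎

**Proof of Proposition 6.** Take $h$ and $D$ from Lemma 8, using the logarithmic $h$ if (B2) holds. Put

$$C=2D+2,\qquad C'=|\Psi(0)|+2|b|(D+1),\qquad C_0=\max(6|b|C,\ C',\ 3\bar y).$$

Let $\theta_\infty>C_0$. Choose $L$ so large that $\theta_L\ge C'$ and the implication in Lemma 7 holds, and take the patterns for this $L$.

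Define

$$V_t=\sup_{i\ge0}\sum_{k=1}^i\bigl(\lfloor|Z_{t+1-k}|\rfloor-D\bigr).$$

This is finite almost surely, and $W_t\in T$ exactly when $V_t=0$. Fix $\varepsilon>0$ and $R<\infty$, and work on the event $\Omega_R=\{U\le R,\ V_0\le R\}\in\mathcal F_0$. By Lemma 5(2), there is a deterministic $t_0\ge1$ such that $\|X_t-\bar X_t\|_\theta\le1/3$ on $\Omega_R$ for all $t\ge t_0$.

Constants below may depend on the process and on $\theta,\varepsilon,R$, but not on the pattern or the time. For a pattern $u$, abbreviate $K=K_u$ and $p=\nu(R_u)$, and put $v_s=ps/(8K)$.

*Step 1: visits to $\mathcal R_u$ are neighbors.* Suppose that $t_0\le t<n$ and $W_t,W_n\in\mathcal R_u$. Lemmas 7 and 8(2) give $\|X_t-X_n\|_\theta\le1/3$. Hence, on $\Omega_R$,

$$\|\bar X_t-c_n\|_\theta\le\tfrac13+\tfrac13+\tfrac13+2=3.$$

*Step 2: a pattern allows few centers.* Let $\mathcal C_u$ be the deterministic set of all centers $c(x^{[n]})$ with $x\in H(\mathcal R_u)$ and $n\ge1$. If $W_n\in\mathcal R_u$, then $c_n\in\mathcal C_u$.

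Let $x=H(w)$ with $w\in\mathcal R_u$. Since $S^Kx=H(S^Kw)$ and $S^Kw\in T$, Lemma 7 gives $\|S^Kx\|\le C'\le\theta_K$. Thus $\|x-x^{[K]}\|_\theta\le1$, and $c(x^{[n]})$ has length at most $\min(K,n)$.

By Lemma 7 again, each of $x_1,\dots,x_K$ ranges over an interval of length at most $2|b|CK$ as $w$ ranges over $\mathcal R_u$. Each is also bounded in absolute value by $K(|\Psi(0)|+2|b|(j_u+D+2))$. Therefore, for a constant $C_1$,

$$|\mathcal C_u|\le e^{C_1K^2},\qquad\max_{c\in\mathcal C_u}\lambda(c)\le C_1K^2\log(e+j_u).\tag{10}$$

*Step 3: $\mathcal R_u$ is visited at a rate of order $p/K$ or more.* The sequence $V_t$ obeys the recursion $V_t=\max(0,V_{t-1}+\lfloor|Z_t|\rfloor-D)$ of Lindley (1952). Thus $V_t\le V_{t-1}+|Z_t|-D\,\mathbf 1\{V_t>0\}$, and summing gives

$$\#\{1\le t\le s:V_t>0\}\le\frac1D\Bigl(V_0+\sum_{t=1}^s|Z_t|\Bigr).\tag{11}$$

Let $\tau_1$ be the first $t\ge t_0$ with $V_t=0$, and let $\tau_{i+1}$ be the first $t\ge\tau_i+K$ with $V_t=0$. By (11), these stopping times are finite almost surely. Call trial $i$ successful if $(Z_{\tau_i+K},\dots,Z_{\tau_i+1})\in R_u$. In that case $W_{\tau_i+K}\in\mathcal R_u$. The trials are independent, with success probability $p$.

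Let $s\ge4(K+t_0+R)$. Since $\mathsf E|Z_0|\le D/4$, the Chernoff bound gives $\sum_{t=1}^s|Z_t|\le Ds/2$ except with probability $e^{-\gamma_0s}$, for some $\gamma_0>0$. When this inequality holds on $\Omega_R$, (11) shows that at least $s/4$ times $t\in[t_0,s-K]$ have $V_t=0$. Each of them lies in an interval $[\tau_i,\tau_i+K)$, so at least $s/(4K)$ trials are completed by time $s$. A Chernoff bound for the first $\lceil s/(4K)\rceil$ trials now gives

$$\mathsf P\bigl(\Omega_R,\ \#\{t\in[t_0,s]:W_t\in\mathcal R_u\}<v_s\bigr)\le e^{-\gamma_0s}+e^{-v_s/4}.\tag{12}$$

*Step 4: the learner is prepared before the pattern appears.* For $c\in\mathcal C_u$, let $t_1(c)<t_2(c)<\cdots$ be the times $t\ge1$ with $\|\bar X_t-c\|_\theta\le3$. Let $E_{u,s}$ be the union of the event in (12) and the event that, for some $c\in\mathcal C_u$ and some $l\ge v_s/3$,

$$t_l(c)<s\qquad\text{and}\qquad\Bigl|\sum_{i\le l}\zeta_{t_i(c)+1}\Bigr|>\varepsilon l.$$

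Then $E_{u,s}\in\mathcal F_s$.

For a large constant $A\ge2$, put $s_u=8AK^5h(j_u)/p$. If $s\ge s_u$, then $s\ge v_s\ge AK^4h(j_u)$, and the requirement on $s$ in Step 3 is met. By (10), (12) and Lemma 5(3), there is $\gamma'>0$ such that, for all sufficiently large $A$ and all $s\ge s_u$,

$$\mathsf P(E_{u,s})\le e^{-\gamma_0s}+e^{-v_s/4}+e^{C_1K^2}\sum_{l\ge v_s/3}2e^{-\gamma l}\le e^{-\gamma'v_s}.$$

Call $n\ge1$ *exceptional* if, for some pattern $u$, we have $(Z_n,\dots,Z_{n-K_u+1})\in Q_u$, and either $n-K_u<s_u$ or $E_{u,n-K_u}$ occurs. This block of noise is independent of $\mathcal F_{n-K_u}$. The expected number of exceptional times is therefore at most

$$\sum_u\nu(Q_u)\Bigl(K_u+s_u+\sum_{s\ge s_u}\mathsf P(E_{u,s})\Bigr)\le\Bigl(1+8A+\frac8{\gamma'}\Bigr)\sum_uK_u^5h(j_u)\frac{\nu(Q_u)}{\nu(R_u)}.$$

By Lemma 8(3), this is finite. Almost surely, only finitely many times are exceptional.

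*Step 5: conclusion.* On $\Omega_R$, let $n$ be a time that is not exceptional. By Lemma 8(1), we may choose $u$ with $W_n\in\mathcal Q_u$. Put $s=n-K$. Then $s\ge s_u$ and $E_{u,s}$ does not occur, so Step 1 gives

$$N_n\ge v_s\ge AK^4h(j_u).\tag{13}$$

At most $K$ neighbors lie in $[s,n-1]$, and $N_n\ge2K$. So the first $l_n$ neighbors all precede $s$. Since $l_n\ge v_s/3$ and $c_n\in\mathcal C_u$, it follows that $|\bar\zeta_n|\le\varepsilon$.

Under (B2), taking $A\ge C_1^2$ in (10) and (13) gives $N_n\ge\lambda(c_n)^2$. Since $A$ can be arbitrarily large, (13) also shows that $N_n\to\infty$. Finally, let $\varepsilon\to0$ and $R\to\infty$ along sequences. ∎

## 6 Forecasting without Prior Knowledge

The proof of Theorem 2(1) uses $M$ to choose the gauge and to bound the bias. We now run all step gauges in parallel. Each one estimates its own bias, and abstains when it has too few neighbors.

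Fix $\theta=\theta^{\ell,C}$, and let $B(c)=\{x:\|x-c\|_\theta\le4\}$. Enumerate as $\Gamma_1,\Gamma_2,\dots$ all cylinder sets defined by a half-open dyadic cube in finitely many initial coordinates. A *test* is a pair $(c,i)$.

Let $\hat Y_n(c,i)$ be the average of $Y_{t+1}$ over the times $1\le t<n$ with $\bar X_t\in B(c)\cap\Gamma_i$. The test is *ready* at time $n$ if there are at least $\sqrt n$ such times and $\lambda(c)+i\le\log n$. Define

$$\hat\omega_n=\max\bigl\{|\hat Y_n(c,i)-\hat Y_n(c,i')|:(c,i)\text{ and }(c,i')\text{ are ready}\bigr\},$$

with $\max\emptyset=0$.

> **Algorithm 2: Forecasting without prior knowledge, at time $n$**
>
> For each of the first $n$ pairs $(\ell,C)$ in a fixed enumeration:
>
> 1. Run Algorithm 1 with $\theta=\theta^{\ell,C}$.
> 2. Call the pair *active* if $N_n\ge\lambda(c_n)^2$ and $C\ge2+\frac1n\sum_{t=1}^n|Y_t|$.
> 3. If it is active, report the interval with midpoint $g_n^\theta$ and radius $\hat\omega_n+1/\ell$. Otherwise report $\mathbb R$.
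>
> Apply the intersection rule to the reported intervals.

Let $\mu$ be the distribution of $X_0$. When $\mu(B(c))>0$, let $\omega(c)$ be the difference between the $\mu$-essential supremum and infimum of $F$ on $B(c)$. Otherwise set $\omega(c)=0$. Put $\omega=\sup_c\omega(c)$.

**Lemma 9.** *Almost surely, $\omega\le\liminf_n\hat\omega_n\le\limsup_n\hat\omega_n\le8\beta_M(\theta)$.*

**Proof.** By (7), at most $2n\log n$ tests have $\lambda(c)+i\le\log n$. Apply Lemma 5(3) to each of them and to each sample size between $\sqrt n$ and $n$. By the Borel–Cantelli lemma, the averages of $\zeta_{t+1}$ tend to zero uniformly over ready tests. So do the averages of $e_t$. By (2), the values $F(\bar X_t)$ with $\bar X_t\in B(c)$ differ by at most $8\beta_M(\theta)$. This proves the upper bound.

For the lower bound, fix a test for which $\Delta=B(c)\cap\Gamma_i$ has $\mu(\Delta)>0$. The sets

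$$\Delta_d=\{x\in\Gamma_i:a_K(x-c)\le4\theta_K\text{ for all }K\le d\}$$

decrease to $\Delta$. For fixed $d$ and all large $t$,

$$X_t\in\Delta\ \Longrightarrow\ \bar X_t\in\Delta\ \Longrightarrow\ X_t\in\Delta_d.$$

Apply the ergodic theorem and let $d\to\infty$, using $\mathsf E[(1+|Y_1|)\mathbf 1\{X_0\in\Delta_d\setminus\Delta\}]\to0$. It follows that the test is eventually ready, and that

$$\hat Y_n(c,i)\to\mathsf E[Y_1\mid X_0\in\Delta]=\mathsf E[F(X_0)\mid X_0\in\Delta].$$

The dyadic cylinders include a refining sequence of partitions that generates the product $\sigma$-field. By martingale convergence under $\mu(\cdot\mid B(c))$, the limits above come arbitrarily close to both the essential supremum and the essential infimum of $F$ on $B(c)$. Hence $\liminf_n\hat\omega_n\ge\omega(c)$ for every $c$. ∎

**Proof of Theorem 3.** We verify the two hypotheses of Lemma 1.

*Each interval eventually contains $m_n$.* Fix $(\ell,C)$. We may assume that the pair is active infinitely often, and we take limits along its active times. By the ergodic theorem, $C\ge\bar y+1$.

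First, $N_n\to\infty$. Otherwise $N_n$, and hence $\lambda(c_n)$, is bounded along a subsequence. By (7), some center then occurs infinitely often along that subsequence. Each occurrence is a neighbor for all later occurrences, which is a contradiction.

Second, $\bar\zeta_n\to0$. Indeed, (7) gives $\sum_c\sum_{l\ge\lambda(c)^2/3}e^{-\gamma l}<\infty$ for every $\gamma>0$. By Lemma 5(3), for each $\varepsilon>0$, only finitely many pairs $(c,l)$ with $l\ge\lambda(c)^2/3$ satisfy $|\sum_{i\le l}\zeta_{t_i(c)+1}|>\varepsilon l$. At large active times we have $l_n\ge\lambda(c_n)^2/3$, and $l_n\to\infty$. So these finitely many pairs are eventually avoided.

Third, Lemma 5(2) gives $\|X_t-\bar X_t\|_\theta\le1$ for $t\ge t_*:=\max(\ell+1,U)$. Thus, for large $n$, the set $B(c_n)$ contains $X_n$, and it contains $X_t$ for every neighbor $t\ge t_*$.

Almost surely, for all $t$ and $c$, the relation $X_t\in B(c)$ implies that $\mu(B(c))>0$ and that $F(X_t)$ lies between the essential bounds of $F$ on $B(c)$. Therefore $|F(X_t)-F(X_n)|\le\omega$ for the neighbors $t\ge t_*$. There are at most $t_*$ other neighbors, and they satisfy $|F(X_t)-F(X_n)|\le5\beta_M(\theta)+2e_0$.

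Together with Lemma 5(1), these facts give $\limsup|g_n^\theta-m_n|\le\omega$ along active times. By Lemma 9, the radius $\hat\omega_n+1/\ell$ eventually exceeds this error.

*Some intervals are short.* Fix an integer $C>\max(C_0,\bar y+1)$. By Proposition 6 and (B2), for every $\ell$ the pair $(\ell,C)$ is active at all large times. By Lemma 9, the upper limit of its radius is at most $8\beta_M(\theta^{\ell,C})+1/\ell$. By (3), this tends to zero as $\ell\to\infty$. ∎

## 7 Related Work

Bailey (1976) and Ryabko (1988) showed that no forecaster satisfies (1) for all stationary ergodic processes. Györfi et al. (1998) give accessible proofs, including a real-valued Markov counterexample in which an adversary assigns a fresh label to each newly visited state. Theorem 2(2) uses the same device. In our setting the regression function must be a contraction and the noise distribution is prescribed, so fresh states have to come from jumps in the record values. The independence of these jumps is classical (Shorrock, 1972).

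For general processes, guarantees are available in time average (Biau et al., 2010; Morvai and Weiss, 2011) or, under continuity assumptions, along selected stopping times (Morvai and Weiss, 2005b). Uniform rates for kernel estimators on expanding sets (Hansen, 2008) concern finitely many lags and regions where the density is not too small. These results do not control every forecast made at an extreme history.

The closest positive results are of two kinds. The first uses compactness. Morvai and Weiss (2005a) obtain (1) for finite alphabets with continuous conditional probabilities. Kulkarni and Posner (1999) predict fading-memory systems with bounded inputs by matching past patterns, and Kulkarni et al. (2002) use data-dependent neighborhoods for regression under arbitrary sampling. Algorithm 1 belongs to this family, with Lemma 8 taking the place of compactness.

The second kind uses linearity. Schäfer (2002) and Györfi and Sancetta (2014) obtain (1) for Gaussian processes under decay conditions on their coefficients. Györfi et al. (1998) and Györfi and Sancetta (2014) also ask about all ergodic Gaussian processes. That class is linear and has no decay assumption, so it neither contains nor is contained in ours, and we do not treat it.

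The model (5) is a chain with infinite memory in the sense of Doukhan and Wintenberger (2008). Ayyagari et al. (2023) bound the cost of truncating a history by the tail of a summable sequence of per-event influences, for controlled processes; Lemma 5(1) is an estimate of this type. Lemma 8 exploits the gain in probability from moving an extreme point slightly towards the origin. This effect is familiar from the study of Gaussian samples in Banach spaces (Talagrand, 1984; Goodman, 1988). Here it is obtained for general noise through the allocation (9).

## 8 Outlook

Theorem 2 determines, for every centered noise distribution and every nonzero profile, whether strongly consistent forecasting is possible. The question of prior knowledge is settled less completely. We do not know whether Theorem 3 remains true under (B1) alone, although (B1) and (B2) coincide for log-concave noise.

Our results give no rate of convergence. The optimal almost sure rate should depend on both the tails of the noise and the profile, even though the criterion for consistency depends only on the tails. It would also be useful to treat multiplicative noise, as in conditionally heteroscedastic models, where (A2) generally fails.

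## Appendix A. Proofs of Lemmas 5 and 7

**Proof of Lemma 5.** (1) The inequality is the definition of a profile. The variable $e_0$ is integrable, and $e_t\downarrow0$ by dominated convergence. Since $m_n=\mathsf E[F(X_n)\mid Y_1,\dots,Y_n]$, for $n\ge t$ we have

$$|m_n-F(\bar X_n)|\le\mathsf E[e_t\mid Y_1,\dots,Y_n].$$

As $n\to\infty$, the right side converges almost surely to $\mathsf E[e_t\mid Y_1,Y_2,\dots]$. This decreases to zero as $t\to\infty$.

(2) For $K\le t$, we have $a_K(X_t-\bar X_t)=0$. For $K>t$, it is at most $(\bar y(K-t)+U)/K\le\bar y+U/t$, while $\theta_K\ge\theta_t$.

(3) By (A1), $\zeta_{t+1}$ has conditional mean zero given $\mathcal F_t$. By (A2), $|\zeta_{t+1}|\le b_1(|Z_{t+1}|+\mathsf E|Z_0|)$. Since $\nu$ has exponential moments, there is $v>0$ such that, for $|a|\le1$,

$$\mathsf E[e^{a\zeta_{t+1}}\mid\mathcal F_t]\le1+a^2\,\mathsf E[\zeta_{t+1}^2e^{|\zeta_{t+1}|}\mid\mathcal F_t]\le e^{va^2}.$$

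Hence $\exp\bigl(\sum_{1\le t<n}\mathbf 1\{\bar X_t\in B\}(a\zeta_{t+1}-va^2)\bigr)$ is a nonnegative supermartingale starting at one. Take $a=\pm\min(1,\varepsilon/(2v))$. On the event in the lemma, one of these two supermartingales exceeds $e^{|a|\varepsilon l/2}$ at time $t_l+1$. The maximal inequality gives the claim with $\gamma=|a|\varepsilon/2$. ∎

**Proof of Lemma 7.** Set $b_j=0$ for $j\le0$. By (A2),

$$a_K(H(w)-H(w'))\le\sum_{m\ge1}d_m|w_m-w'_m|,\qquad d_m=\frac1K\sum_{i=0}^{K-1}b_{m-i}.$$

The sequence $d_m$ is nondecreasing for $m\le K$ and nonincreasing for $m\ge K$. It sums to $|b|$, and $Kd_K\le|b|$. It is therefore dominated by the profile $d^{(K)}_m=d_{\max(m,K)}$, whose sum is at most $2|b|$. The first claim follows from (2) with the constant gauge $1$.

Now suppose $\|w-w'\|_{\theta^{L,C}}\le1$, so that $\|w-w'\|\le C$. If $\theta_K\ge6|b|C$, the first claim gives $a_K(H(w)-H(w'))\le\theta_K/3$. Only finitely many $K$ remain. For each of them, (2) gives the bound $\beta_{d^{(K)}}(\theta^{L,C})$, which tends to zero as $L\to\infty$ by (3). ∎

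## Appendix B. Contractive Autoregressions

Let $\rho=|M|<1$, and let $y^*$ be the fixed point of the contraction $y\mapsto F(y,y,\dots)$. On finitely supported sequences, define $\Psi$ recursively by $\Psi(0)=y^*$ and

$$\Psi(w)=w_1+F(\Psi(Sw),\Psi(S^2w),\dots).\tag{14}$$

Induction on the length of the support gives

$$|\Psi(w)-\Psi(w')|\le\sum_{i\ge0}f_i|w_{i+1}-w'_{i+1}|,\qquad f_0=1,\quad f_i=\sum_{k=1}^iM_kf_{i-k}.$$

For $i\ge1$, the number $f_i$ is the sum of $M_{k_1}\cdots M_{k_j}$ over all compositions $i=k_1+\dots+k_j$. One of the $j$ parts is at least $i/j$, so

$$f_i\le\bar f_i:=\sum_{j\ge1}j\rho^{j-1}M_{\lceil i/j\rceil}.$$

The sequence $\bar f$ is nonincreasing, with sum $\sum_jj^2\rho^j<\infty$. Hence $\Psi$ satisfies the Lipschitz bound for the profile $b=(\max(1,\bar f_1),\bar f_1,\bar f_2,\dots)$, and it extends to $\mathbb X$ by $\Psi(w)=\lim_n\Psi(w^{[n]})$.

The argument of $F$ in (14) lies in $\mathbb X$ by the first claim of Lemma 7. The identity (14) passes to the limit, because

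$$\sum_kM_k\,\bigl|\Psi(S^kw)-\Psi(S^k(w^{[n]}))\bigr|\le\sum_{i\ge n}f_i|w_{i+1}|\to0.$$

Since $W_t\in\mathbb X$ almost surely, $Y_t=\Psi(W_t)$ is a stationary solution of (5) satisfying (A1) and (A2).
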